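\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\let\emptyset\varnothing

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{How Much Can Be Hidden from the Oracle of DLphi?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Oracle of DLphi almost surely recovers the values of an arbitrary function on a finite random test set from its values elsewhere. We ask which infinite test sets can be treated in this way. We construct an oracle for which every function on $[0,1]^d$ has a finite key: the whole function is recovered exactly from its restriction to any neighbourhood of the key. Hence a random closed set is predictable if and only if it contains no fixed point with positive probability. This criterion remains true for sets that are both $F_\sigma$ and $G_\delta$, is false for $G_\delta$ sets, and is independent of ZFC for $F_\sigma$ sets. The labels along a Brownian path can be predicted in every dimension $d\geq 3$, while in the plane ZFC does not decide whether they can.
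\end{abstract}

\section{Introduction}

This paper determines how far a certain paradox can be pushed. Alfke et al.\ \cite{dlphi} attach arbitrary labels to the points of $[0,1]^d$ and hide the labels of finitely many random points. Using the axiom of choice, they build an oracle which almost surely restores all of them. They conclude that enough training data makes up for any lack of structure. But how much is enough? Could one hide a random line, a random Cantor set, or a Brownian path?

Their oracle chooses a representative from each class of labellings modulo finite changes. The representative is wrong on a fixed finite set, which the test set avoids. The same works for countable test sets, but the argument already breaks down for a random line in the square. A representative modulo changes on finitely many lines may be wrong along a whole line, and the test line crosses that line with positive probability.

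There is one obvious obstruction: no point may be hidden with positive probability. We call test sets with this property \emph{diffuse}. Our results locate the exact place in the Borel hierarchy at which further obstructions appear.
\begin{center}
\begin{tabular}{lll}
Test sets & Is every diffuse one predictable? & \\ \hline
closed & yes & Corollary \ref{cor:closed}\\
both $F_\sigma$ and $G_\delta$ & yes & Theorem \ref{thm:borel}\\
$G_\delta$ & no & Theorem \ref{thm:borel}\\
$F_\sigma$ & independent of ZFC & Theorems \ref{thm:cohen} and \ref{thm:brown}
\end{tabular}
\end{center}
The first two rows come from a deterministic statement, the finite key theorem (Theorem \ref{thm:key}). The last row is witnessed by planar Brownian motion. Under the generalised continuum hypothesis we also characterise the predictable test sets without any topological assumption (Theorem \ref{thm:gch}).

\subsection{Related work}

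The argument of \cite{dlphi} is a form of the Gabay--O'Connor solution of the infinite hat puzzle; see \cite{HTbook}. The closest other results are due to Hardin and Taylor. In \cite{HT08} they well-order all functions and guess the least one that fits the data. Given the values before time $t$, this guess is correct on some interval $[t,t+\epsilon)$ for all but countably many $t$. In \cite{HT09} they guess the value at a point from a deleted neighbourhood, with errors confined to a scattered set. These guarantees are local, whereas we need a guess without a single error on a prescribed uncountable set. We use their rule with specially constructed well-orderings.

Later work studies the invariance of predictors \cite{CE}, prediction without choice \cite{Glazer}, and hat games whose outcome depends on cardinal arithmetic or large cardinals \cite{LW}. An undecidable learning problem with finite samples appears in \cite{BD}. We know of no earlier treatment of general random test sets.

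Several of our tools are borrowed. The induction in Theorem \ref{thm:key} is the method of nested chains of Davies \cite{Davies}. It is explained in \cite{SS}, together with a countably closed variant related to Lemma \ref{lem:glue}. Lemma \ref{lem:diag} adapts the usual diagonal argument against players who see only their predecessors in a well-ordering. The coding of null sets and the forcing arguments are standard; fact (a) in the proof of Theorem \ref{thm:cohen} is essentially due to Miller, see \cite[Theorem 1.1]{BS}. Lemma \ref{lem:thick} is a weak form of known intersection results, see \cite{KX}, and is proved here for completeness. Its use is suggested by the points of infinite multiplicity of Dvoretzky, Erd\H{o}s and Kakutani \cite{DEK}.

\subsection{Notation}

We work in ZFC, and independence statements assume its consistency. We write $\cc=2^{\aleph_0}$, and CH and GCH for the continuum hypothesis and its generalisation. Let $D=[0,1]^d$ with $d\geq1$, and let $\Y=[0,1]^D$ be the set of all \emph{labellings}. For $y\in\Y$ and $X\subset D$, the masked labelling $y^X$ equals $0$ on $X$ and $y$ elsewhere. By $\mathcal K(D)$ we denote the compact metrisable space of compact subsets of $D$ with the Vietoris topology. A set is \emph{null} if it is contained in a measurable set of measure zero, and $\Prob^*$ denotes outer probability.

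\section{Random Test Sets}

We first extend the precise prediction property of \cite{dlphi} to arbitrary test sets.

\begin{definition}
A \emph{random test set} is a family $X=(X_w)_{w\in\Omega}$ of subsets of $D$, indexed by a probability space $(\Omega,\Prob)$. It is \emph{diffuse} if
\[
N_x=\{w\in\Omega : x\in X_w\}
\]
is null for every $x\in D$. It is a \emph{random $F_\sigma$ set} if $X_w=\bigcup_{n}K_n(w)$ for measurable maps $K_n\colon\Omega\to\mathcal K(D)$.
\end{definition}

\begin{definition}
An \emph{oracle} is a map $L\colon\mathcal P(D)\times\Y\to\Y$. It has the \emph{precise prediction property} for $X$ if, for every $y\in\Y$, the \emph{failure set}
\[
\{w\in\Omega : L(X_w,y^{X_w})\neq y\}
\]
is null. If such an oracle exists, then $X$ is \emph{predictable}.
\end{definition}

Every predictable test set is diffuse. Indeed, for $w\in N_x$ the labellings $0$ and $\one_{\{x\}}$ give the oracle the same input, so $N_x$ is covered by their two failure sets.

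For a well-ordering $\prec$ of $\Y$, let $L_\prec(X,u)$ be the least labelling that agrees with $u$ off $X$. This is the rule of \cite{HT08}. By definition,
\begin{equation}\label{eq:fail}
L_\prec(X,y^X)\neq y\quad\Longleftrightarrow\quad\text{some $z\prec y$ agrees with $y$ off $X$.}
\end{equation}

Our negative results for diffuse test sets all rest on the following lemma.

\begin{lemma}\label{lem:diag}
Let $X$ be a random test set and let $E\subset\Omega$ have infinite cardinality $\kappa$. Suppose that $\bigcap_{w\in E'}X_w$ has at least $\kappa$ points whenever $E'\subset E$ and $|E'|<\kappa$. Then for every oracle there is a labelling whose failure set contains $E$.
\end{lemma}

\begin{proof}
Write $E=\{w_\alpha:\alpha<\kappa\}$ and recursively choose distinct points $x_\beta\in\bigcap_{\alpha\leq\beta}X_{w_\alpha}$ for $\beta<\kappa$. Let $y$ vanish at all other points. The set $X_{w_\alpha}$ contains every $x_\beta$ with $\beta\geq\alpha$, so $y^{X_{w_\alpha}}$ depends only on the values $y(x_\beta)$ with $\beta<\alpha$. We can therefore recursively choose $y(x_\alpha)\in\{0,1\}$ different from $L(X_{w_\alpha},y^{X_{w_\alpha}})(x_\alpha)$.
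\end{proof}

\section{Main Results}

We begin with the finite key theorem. It says that finitely many arbitrarily small balls of training data suffice, provided that they are in the right places. The oracle is not told which places these are.

\begin{theorem}\label{thm:key}
There exist an oracle $L$ and, for every $y\in\Y$, a finite set $F(y)\subset D$ such that
\[
L(X,y^X)=y\quad\text{for every $X\subset D$ with }\overline X\cap F(y)=\emptyset.
\]
\end{theorem}

\begin{proof}
Write $y\sim_x z$ if $y$ and $z$ agree on a neighbourhood of $x$ in $D$. For $\mathcal A\subset\Y$, let
\[
\langle\mathcal A\rangle=\{y\in\Y:\text{for every $x\in D$ there is $z\in\mathcal A$ with $y\sim_xz$}\}.
\]
This operation is monotone, and $\mathcal A\subset\langle\mathcal A\rangle=\langle\langle\mathcal A\rangle\rangle$ because each $\sim_x$ is an equivalence relation. Fix a countable base of $D$. If $y\in\langle\mathcal A\rangle$, then by compactness there are basic open sets $U_1,\dots,U_m$ covering $D$ and $z_1,\dots,z_m\in\mathcal A$ with $y=z_i$ on $U_i$. These finite data determine $y$. Hence
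\begin{equation}\label{eq:finitary}
\langle\mathcal A\rangle=\bigcup\{\langle\mathcal A'\rangle:\mathcal A'\subset\mathcal A\text{ finite}\}
\qquad\text{and}\qquad|\langle\mathcal A\rangle|\leq|\mathcal A|+\aleph_0.
\end{equation}

We claim that every $\M\subset\Y$ with $\M=\langle\M\rangle$ admits a well-ordering $\prec$ and finite sets $F(y)\subset D$, $y\in\M$, such that for all $y,z\in\M$,
\begin{equation}\label{eq:key}
z\prec y\quad\Longrightarrow\quad z\not\sim_xy\ \text{ for some }x\in F(y).
\end{equation}
We argue by induction on $\kappa=|\M|$. If $\M$ is countable, order it so that each $y$ has finitely many predecessors. For each predecessor, put into $F(y)$ one point at which it differs from $y$.

If $\kappa$ is uncountable, write $\M=\{z_\beta:\beta<\kappa\}$ and set
\[
\M_\alpha=\langle\{z_\beta:\beta<\alpha\}\rangle\subset\M\qquad(\alpha<\kappa).
\]
Then $\M_0=\emptyset$. By \eqref{eq:finitary}, we have $|\M_\alpha|<\kappa$, and $\M_\alpha=\bigcup_{\beta<\alpha}\M_\beta$ at limit ordinals $\alpha$. So the layers $\M_{\alpha+1}\setminus\M_\alpha$ partition $\M$. The induction hypothesis gives $\prec_\alpha$ and $F_\alpha$ on each $\M_\alpha$. Well-order $\M$ by putting the layers in increasing order and using $\prec_{\alpha+1}$ inside $\M_{\alpha+1}\setminus\M_\alpha$.

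Let $y\in\M_{\alpha+1}\setminus\M_\alpha$. Since $y\notin\langle\M_\alpha\rangle$, there is one point $x_y$ such that $z\not\sim_{x_y}y$ for all $z\in\M_\alpha$. Put
\[
F(y)=F_{\alpha+1}(y)\cup\{x_y\}.
\]
The point $x_y$ witnesses \eqref{eq:key} for predecessors in earlier layers, and $F_{\alpha+1}(y)$ does so for those in the same layer. This proves the claim.

Apply the claim to $\M=\Y$ and take $L=L_\prec$. If $\overline X\cap F(y)=\emptyset$ and $z$ agrees with $y$ off $X$, then $z\sim_xy$ for all $x\in F(y)$. By \eqref{eq:key}, $z$ does not precede $y$, and \eqref{eq:fail} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:closed}
If the values of a random test set $X$ are closed, then the oracle of Theorem \ref{thm:key} satisfies
\begin{equation}\label{eq:rate}
\Prob^*\bigl(L(X,y^X)\neq y\bigr)\leq|F(y)|\,\sup_{x\in D}\Prob^*(N_x)\qquad\text{for all }y\in\Y.
\end{equation}
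In particular, $X$ is predictable if and only if it is diffuse.
\end{corollary}

\begin{proof}
The failure set of $y$ is contained in $\bigcup_{x\in F(y)}N_x$.
\end{proof}

Finite random sets are closed and diffuse, so this contains the precise prediction property of \cite{dlphi}. We now move one level up the Borel hierarchy.

\begin{theorem}\label{thm:borel}
\begin{enumerate}
\item[(i)] A single oracle has the precise prediction property for all diffuse random test sets whose values are both $F_\sigma$ and $G_\delta$.
\item[(ii)] On $\Omega=2^\N$ with the coin-tossing measure there is a diffuse random test set which is not predictable and whose graph $\{(w,x):x\in X_w\}$ is $G_\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $C(y)=\bigcup_BF(y\one_B)$, where $B$ runs over the closed boxes in $D$ with rational corners. This set is countable. Suppose that $X\subset D$ is both $F_\sigma$ and $G_\delta$, that $y$ and $z$ agree off $X$, and that $X$ is disjoint from $C(y)\cup C(z)$. We show that $y=z$.

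Otherwise $\Delta=\{x:y(x)\neq z(x)\}$ is a non-empty subset of $X$. Let $S=\overline\Delta$. The sets $S\cap X$ and $S\setminus X$ are disjoint $G_\delta$ subsets of $S$, and the first is dense. By Baire's theorem the second is not dense, so there is an open $U$ with $\emptyset\neq U\cap S\subset X$. Choose a closed rational box $B\subset U$ that meets $\Delta$. The distinct labellings $y\one_B$ and $z\one_B$ agree off the closed set $B\cap S$. This set lies in $X$, so it misses $F(y\one_B)$ and $F(z\one_B)$. The oracle of Theorem \ref{thm:key} then returns both labellings on the same input, a contradiction.

Let $L'(X,u)$ be the labelling $z$ that agrees with $u$ off $X$ and satisfies $C(z)\cap X=\emptyset$, if there is exactly one such $z$, and let $L'(X,u)=0$ otherwise. For a random test set as in (i), the failure set of $y$ is contained in the null set $\bigcup_{x\in C(y)}N_x$.

(ii) For $n\geq1$, let $(A_{n,k})_{k\in\N}$ list the clopen subsets of $2^\N$ of measure at most $2^{-n}$, each at least twice. For $s\in\N^\N$ the set
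\begin{equation}\label{eq:code}
G_s=\bigcap_{m}\bigcup_{n\geq m}A_{n,s(n)}
\end{equation}
is null by the Borel--Cantelli lemma. Conversely, every null set lies in $G_s$ for $\cc$ many $s$. To see this, cover each of its points infinitely often by cylinders $I_1,I_2,\dots$ of total measure at most $1/2$. Choose $1=j_1<j_2<\cdots$ with $\sum_{j\geq j_n}\Prob(I_j)\leq2^{-n}$, and let $s(n)$ be any index of $\bigcup_{j_n\leq j<j_{n+1}}I_j$.

Identify $\N^\N$ homeomorphically with the irrational points of one edge of $D$, which form a $G_\delta$ set. Put $X_w=\{s:w\in G_s\}$. This test set is diffuse, and its graph is $G_\delta$ by \eqref{eq:code}. Let $E$ be a non-null set of least cardinality $\kappa$, so that $\aleph_0<\kappa\leq\cc$. Every $E'\subset E$ with $|E'|<\kappa$ is null, and therefore
\[
\bigcap_{w\in E'}X_w\supset\{s:E'\subset G_s\}
\]
has $\cc$ points. By Lemma \ref{lem:diag}, $X$ is not predictable.
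\end{proof}

The obstruction in (ii) is that many test sets have points in common. To describe it in general, call $E\subset\Omega$ \emph{$\kappa$-centred} if $\bigcap_{w\in E'}X_w\neq\emptyset$ for every $E'\subset E$ with $|E'|\leq\kappa$. Under suitable cardinal arithmetic, all failures can be confined to such sets.

\begin{lemma}\label{lem:glue}
Let $\kappa$ be an infinite cardinal with $\cc=2^\kappa=\kappa^+$, and assume $2^\cc=\cc^+$. For every random test set with $|\Omega|\leq\cc$ there is an oracle each of whose failure sets is a union of at most $\kappa$ many $\kappa$-centred sets.
\end{lemma}

\begin{proof}
Say that $y$ is \emph{glued from} $\M\subset\Y$ if there are $w_i\in\Omega$ and $z_i\in\M$, $i<\kappa$, such that $\bigcap_iX_{w_i}=\emptyset$ and $y$ agrees with $z_i$ off $X_{w_i}$. These data determine $y$. Call $\M$ \emph{stable} if it contains every labelling glued from it.

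Singletons are stable, and so is the union of an increasing chain of stable sets whose length has cofinality greater than $\kappa$. Since $\cc^\kappa=\cc$, at most $\cc$ labellings are glued from a set of size at most $\cc$. Iterating $\kappa^+$ times shows that every such set lies in a stable set of size at most $\cc$.

As $|\Y|=\cc^+$, we can write $\Y$ as the union of an increasing chain $(\M_\xi)_{\xi<\cc^+}$ of stable sets of size at most $\cc$. Let $\prec$ put the layers $\M_\xi\setminus\bigcup_{\eta<\xi}\M_\eta$ in increasing order and give each layer order type at most $\kappa^+$.

Fix $y$ in layer $\xi$. It has at most $\kappa$ predecessors in that layer. The set $\bigcup_{\eta<\xi}\M_\eta$ is stable if $\operatorname{cf}\xi>\kappa$, and otherwise it is a union of at most $\kappa$ members of the chain. Thus the set of predecessors of $y$ is a union of at most $\kappa$ stable sets $\mathcal S$, none of which contains $y$. By \eqref{eq:fail}, the failure set of $y$ under $L_\prec$ is the union of the sets
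\[
E_{\mathcal S}=\{w:\text{$y$ agrees off $X_w$ with some member of $\mathcal S$}\}.
\]
Each $E_{\mathcal S}$ is $\kappa$-centred, since otherwise $y$ would be glued from $\mathcal S$.
\end{proof}

\begin{theorem}\label{thm:gch}
Assume CH, and let $X$ be a random test set with $|\Omega|\leq\cc$. If $X$ is predictable, then every $\aleph_0$-centred subset of $\Omega$ is null. If also $2^{\aleph_1}=\aleph_2$, then the converse holds.
\end{theorem}

\begin{proof}
The converse follows from Lemma \ref{lem:glue} with $\kappa=\aleph_0$. For the first assertion, suppose that $X$ is predictable and that $E$ is $\aleph_0$-centred and not null. Since $X$ is diffuse, for every $x\in D$ there is $w_x\in E\setminus N_x$. Hence $\bigcap_{w\in E}X_w=\emptyset$, so $E$ is uncountable and $|E|=\aleph_1$.

Let $E'\subset E$ be countable and let $I=\bigcap_{w\in E'}X_w$. If $I$ were countable, then the test sets indexed by the countable set $E'\cup\{w_x:x\in I\}$ would have empty intersection. So $I$ is uncountable, and Lemma \ref{lem:diag} contradicts predictability.
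\end{proof}

For $F_\sigma$ sets, it is consistent that diffuseness is again the only condition. By the \emph{Cohen model} we mean an extension $V[G]$ of a model $V$ of GCH by the poset of finite partial functions from $\omega_2$ to $2$.

\begin{theorem}\label{thm:cohen}
In the Cohen model, every diffuse random $F_\sigma$ set is predictable.
\end{theorem}

\begin{proof}
For $\alpha<\omega_2$, let $W_\alpha=V[G\restriction\alpha]$. We use the following standard facts \cite[Chapters VII and VIII]{Kunen}. In $V[G]$ we have $\cc=2^{\aleph_1}=\aleph_2$ and $2^\cc=\aleph_3$. Each $W_\alpha$ has $\aleph_1$ reals, and $V[G]$ contains a Cohen real over $W_\alpha$. Every real has a name involving only countably many coordinates. Consequently, any $\aleph_1$ reals lie in a common $W_\alpha$, and every real lies in a generic extension of $W_\alpha$ by a countable poset. Moreover, if $\operatorname{cf}\alpha=\omega_1$, then every real of $W_\alpha$ lies in an earlier $W_\beta$.

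Let $\nu$ be a Borel probability measure on $2^\N$ in $V[G]$, coded by its values on clopen sets. We first establish two facts about $\nu$-null sets.

\medskip
\noindent(a) \emph{A union of $\aleph_1$ closed null sets is null.}

Choose $W_\alpha$ containing codes for $\nu$ and for each of these sets. In $W_\alpha$, form the lists $(A_{n,k})$ from the proof of Theorem \ref{thm:borel} with respect to $\nu$. Let $s\in\N^\N$ be Cohen over $W_\alpha$. Each of the closed null sets is contained, for every $n$, in some $A_{n,k}$. By genericity it is contained in $A_{n,s(n)}$ for infinitely many $n$. So all of them lie in the null set $G_s$ of \eqref{eq:code}.

\medskip
\noindent(b) \emph{If every subset of $E\subset2^\N$ of size at most $\aleph_1$ lies in a null $F_\sigma$ set, then so does $E$.}

Choose an increasing sequence $(\alpha_\xi)_{\xi<\omega_1}$ below $\omega_2$ as follows. The measure $\nu$ is coded in $W_{\alpha_0}$. Whenever an $F_\sigma$ set $B$ coded in $W_{\alpha_\xi}$ does not contain $E$, some point of $E\setminus B$ lies in $W_{\alpha_{\xi+1}}$. This is possible because there are only $\aleph_1$ codes at each step. Let $W=W_\alpha$ with $\alpha=\sup_\xi\alpha_\xi$. Then every $F_\sigma$ set which is coded in $W$ and contains $E\cap W$ contains $E$.

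By hypothesis, $E\cap W\subset\bigcup_n[T_n]$ for binary trees $T_n$ whose sets of branches $[T_n]$ are null. The sequence $(T_n)$ lies in $W[H]$, where $H$ is generic over $W$ for a countable poset $Q$. Take a sequence in $W$ of names $\dot T_n$ for these trees, forced to be trees, and define in $W$
\[
T_{p,n}=\{t:p\Vdash\check t\in\dot T_n\}\qquad(p\in Q,\ n\in\N).
\]
Let $B$ be the union of those $[T_{p,n}]$ that are null. The measure of $[T]$ is the limit of the measures of the clopen sets given by the levels of $T$, so it is absolute. Thus $B$ is a null $F_\sigma$ set coded in $W$.

If $w\in E\cap W$, then some $p\in H$ forces $\check w\in[\dot T_n]$ for some $n$. Then $w\in[T_{p,n}]\subset[T_n]$, so $w\in B$. Hence $B$ contains $E\cap W$, and therefore $E$. This proves (b).

\medskip
Now let $X=\bigcup_nK_n$ be a diffuse random $F_\sigma$ set. Take a continuous surjection $\pi\colon2^\N\to\mathcal K(D)^\N$. Choosing the lexicographically least preimage gives a Borel right inverse $\sigma$. Let $\nu$ be the law of $\sigma((K_n)_n)$. Since $\nu$-null sets pull back to null subsets of $\Omega$, we may assume that $(\Omega,\Prob)=(2^\N,\nu)$ and $X_w=\bigcup_n\pi(w)_n$. Each $N_x$ is then a null $F_\sigma$ set.

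If $E$ is $\aleph_1$-centred, then each of its subsets of size at most $\aleph_1$ lies in some $N_x$. By (b), $E$ lies in a null $F_\sigma$ set. Lemma \ref{lem:glue} with $\kappa=\aleph_1$ therefore gives an oracle each of whose failure sets is covered by $\aleph_1$ closed null sets. By (a), these failure sets are null.
\end{proof}

It remains to find a diffuse random $F_\sigma$ set that is consistently unpredictable. Planar Brownian motion provides one, because it can be intersected with independent copies of itself indefinitely. We use the classical facts that Brownian motion hits every point when $d=1$, almost surely misses any given point at positive times when $d\geq2$, visits every disc at arbitrarily large times when $d=2$, and tends to infinity when $d\geq3$; see \cite{MP}.

Call a compact set $K\subset D$ \emph{thick} if it carries a probability measure $\nu$ such that, for some $s>0$,
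\[
I_s(\nu)=\iint|x-x'|^{-s}\,d\nu(x)\,d\nu(x')<\infty.
\]
The energy $I_s$ is lower semicontinuous under weak convergence. Hence the compact sets carrying a probability measure with $I_{1/m}\leq m$ form a closed subset of $\mathcal K(D)$. The union over $m$ is the family of thick sets, which is therefore Borel.

\begin{lemma}\label{lem:thick}
Let $d=2$, let $K$ be thick, and let $w$ be a planar Brownian motion started in $D$. Almost surely, $K\cap w([0,n])$ is thick for some $n\in\N$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ and a probability measure $\nu$ on $K$ with $I_{2s}(\nu)<\infty$. For $0<\epsilon\leq1$ and $x\in D$, put
\[
\ell_\epsilon(x)=\epsilon^{-2}\int_1^2\one\{|w(t)-x|\leq\epsilon\}\,dt.
\]
The constants below are positive and do not depend on $\epsilon$ or on the starting point. For $t\in[1,2]$, the heat kernel $p_t$ is uniformly bounded above, and uniformly positive on bounded sets. Also $\int_0^1p_t(u)\,dt\leq C_1|u|^{-s}$. Hence $\mathbb E\,\ell_\epsilon(x)\geq c$, and the Markov property gives
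\[
\mathbb E\,\ell_\epsilon(x)\ell_\epsilon(x')\leq C_2\,\epsilon^{-4}\int_{|u-x|\leq\epsilon}\int_{|v-x'|\leq\epsilon}|u-v|^{-s}\,dv\,du\leq C_3|x-x'|^{-s}.
\]
For the last step, use $|u-v|\geq|x-x'|/2$ if $|x-x'|\geq4\epsilon$; otherwise use that the middle term is $O(\epsilon^{-s})$.

Let $d\nu_\epsilon=\ell_\epsilon\,d\nu$. Its total mass has mean at least $c$ and second moment at most $C_3I_s(\nu)$, and $\mathbb E\,I_s(\nu_\epsilon)\leq C_3I_{2s}(\nu)$. By the Paley--Zygmund and Markov inequalities there is a constant $\delta>0$ with
\[
\Prob\bigl(\nu_\epsilon(K)\geq\delta\text{ and }I_s(\nu_\epsilon)\leq1/\delta\bigr)\geq\delta.
\]
With probability at least $\delta$, this event occurs for infinitely many $\epsilon=1/m$. The corresponding normalised measures have energy at most $\delta^{-3}$ and are carried by the points of $K$ within distance $1/m$ of $w([1,2])$. A weak limit point shows that $K\cap w([1,2])$ is thick.

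Finally, the stopping times $\tau_0=0$ and $\tau_{j+1}=\inf\{t\geq\tau_j+2:w(t)\in D\}$ are almost surely finite. By the strong Markov property, $K\cap w([0,\tau_j])$ fails to be thick with probability at most $(1-\delta)^j$.
\end{proof}

\begin{theorem}\label{thm:brown}
Let $\Omega=C([0,\infty),\R^d)$ carry the law of Brownian motion started at a uniform point of $D$, and let $X_w=w([0,\infty))\cap D$.
\begin{enumerate}
\item[(i)] If $d=1$, then $X$ is not predictable.
\item[(ii)] If $d\geq3$, then $X$ is predictable.
\item[(iii)] If $d=2$, then $X$ is predictable in the Cohen model and is not predictable under CH. Its predictability is therefore independent of ZFC.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d=1$ the test set is not diffuse. For $d\geq3$ it is diffuse and almost surely compact, so Corollary \ref{cor:closed} applies after discarding a null set. For $d=2$ it is a diffuse random $F_\sigma$ set, so it is predictable in the Cohen model by Theorem \ref{thm:cohen}.

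Now let $d=2$ and assume CH. By Theorem \ref{thm:gch}, it suffices to find an $\aleph_0$-centred set that is not null. Define a Borel map $\Gamma\colon\mathcal K(D)\times\Omega\to\mathcal K(D)$ by $\Gamma(K,w)=K\cap w([0,n])$, where $n$ is least such that this set is thick, and by $\Gamma(K,w)=\emptyset$ if there is no such $n$. For paths $v_1,v_2,\dots$, put
\begin{equation}\label{eq:nested}
K_0=D,\qquad K_i=\Gamma(K_{i-1},v_i).
\end{equation}
Call $(v_1,\dots,v_k)$ \emph{good} if $K_k$ is thick. By Lemma \ref{lem:thick} and Fubini's theorem, the good $k$-tuples form a Borel set of probability one.

Call a finite set $A\subset\Omega$ \emph{admissible} if, for every $k\geq0$ and almost every $(v_1,\dots,v_k)$, all tuples of distinct elements of $A\cup\{v_1,\dots,v_k\}$ are good. The empty set is admissible. If $A$ is admissible, then by Fubini's theorem so is $A\cup\{w\}$ for almost every $w$.

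List the Borel null subsets of $\Omega$ as $(Z_\alpha)_{\alpha<\omega_1}$. Recursively choose $w_\alpha\notin Z_\alpha$ so that all finite subsets of $\{w_\beta:\beta\leq\alpha\}$ are admissible. Each step excludes only countably many null sets. The set $E=\{w_\alpha:\alpha<\omega_1\}$ is not null, and every finite tuple of distinct elements of $E$ is good.

Enumerate any countable subset of $E$ without repetition as $v_1,v_2,\dots$. The sets in \eqref{eq:nested} are then non-empty, compact and decreasing, and $K_i\subset X_{v_i}$. So the sets $X_{v_i}$ have a common point, and $E$ is $\aleph_0$-centred.
\end{proof}

The counterexample under CH can be moved to any dimension. Pull the planar test set back by a continuous surjection $[0,1]^d\to[0,1]^2$. The result is a diffuse random $F_\sigma$ set for which $E$ is still $\aleph_0$-centred. Thus the table in the introduction holds for every $d\geq1$.

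\section{Discussion}

The finiteness of the test set in \cite{dlphi} is not needed for exact prediction. One oracle handles random hyperplanes, random translates of any compact null set, and Brownian paths of finite duration in dimension $d\geq2$, provided only that no point is hidden with positive probability. It does not need to know the distribution of the test set. In the plane, the question becomes undecidable only when the path is allowed to run forever.

Inequality \eqref{eq:rate} also applies to test sets of positive measure. If a ball of radius $r$ with a uniformly random centre is hidden, then all its labels are restored except with outer probability $O(r^d)$. If the training data consist of $n$ independent open balls of this kind, with $r\leq1$, then the outer probability of any error is at most $|F(y)|\exp(-c_dnr^d)$, where $c_d>0$ depends only on $d$.

The constants depend on $y$, and no oracle admits keys of bounded size. Suppose that $|F(y)|\leq k$ for all $y$, and consider the $2^n$ binary labellings supported on an $n$-point set $P$. Hiding $P\setminus F(y)$ shows that each is determined by at most $k$ labelled points of $P$. This gives $2^n\leq(2n+1)^k$, which is false for large $n$. Nor can $\overline X$ be replaced by $X$ in Theorem \ref{thm:key}, since there are only $\cc$ finite labelled sets but $2^\cc$ labellings.

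The oracle of \cite{dlphi} delivers its answer as a ReLU network. Such networks are continuous, so they cannot reproduce arbitrary labels on an infinite closed test set. However, the interpolation step of \cite{dlphi} can be applied to our output. Whenever our oracle succeeds, it gives a network that is exact at any prescribed finite set of query points.

We leave two questions open. We do not know whether planar Brownian motion is predictable under Martin's axiom and the negation of CH. We also do not know whether the assumption $2^{\aleph_1}=\aleph_2$ can be removed from Theorem \ref{thm:gch}.

\section*{Disclaimer}

All oracles in this paper rely on the axiom of choice, and the labelling is always fixed before the test set is drawn. They give no advantage in guessing random labels on a fixed test set; see \cite{Yurtsever} for a discussion of this order of quantifiers.

\end{document}
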